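\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Online Nonstochastic Prediction:\\ A Short Proof of Logarithmic Regret via Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pai and Zheng showed that least squares with a predictive hint competes with every strongly stable Luenberger predictor of a marginally stable, partially observed linear system. The regret is $\mathcal O(\log^2T)$ whenever the hint residual is bounded. We give a short, self-contained proof of this theorem, for the same algorithm and with the same constants. The learning step is one inequality, obtained by completing a square, and the system step is one expansion of the output. The identity we use to bound the trajectory also gives their residual bounds for differencing hints, with the state dimension $n$ replaced by $\sqrt n$. As a supplement, we use it to analyze a model-free hint for complex marginal eigenvalues, a case they left open.
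\end{abstract}

\section{Introduction}

We consider one-step forecasting of the output of a \textit{partially observed} linear dynamical system (LDS)
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,
\end{equation}
where $x_t\in\mathbb R^n$ is hidden, $y_t\in\mathbb R^p$ is observed, and the disturbances $w_t,v_t$ are bounded but otherwise arbitrary. Eigenvalues of $A$ may lie on the unit circle, so the output need not stay bounded.

Under stochastic noise, online least squares has polylogarithmic regret against the Kalman filter \cite{ghai,tsiamis}. Pai and Zheng \cite{pz} obtained such a guarantee for adversarial noise, against the best Luenberger predictor in hindsight. Their algorithm, \textit{Finite-Memory Predictive Online Least Squares} (FM-POLS), treats a guess $\tilde y_t$ of the next output as an extra data point. Their main theorem \cite[Thm.~2]{pz} bounds the regret in terms of the residuals $y_t-\tilde y_t$. Its proof linearizes the losses, imports a regret theorem for time-varying regularizers, and lifts a scalar result to matrices. This prompts a question: \textit{Does the theorem follow directly from the least-squares objective and the state equation?}

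\medskip\noindent\textbf{Our Contribution.}
We show that it does. The complete proof consists of Lemma~\ref{lem:cascade} and Theorems~\ref{thm:pols} and~\ref{thm:main}, and it quotes no result from online learning or control. The main observation is that the hinted objective and the true objective have the same quadratic part. Evaluating the true objective at the hinted minimizer therefore gives the price of a wrong hint exactly, for all output coordinates at once.

We also reprove the hint guarantees of \cite{pz}. Writing a Jordan block as a cascade of first-order filters reduces their analysis of high-order differencing to one geometric series (Theorem~\ref{thm:diff}). Finally, a filter fitted to past outputs has bounded residual for every marginally stable system (Theorem~\ref{thm:complex}). This last result is not used in the proof of the main theorem.

\medskip\noindent\textbf{Related Work.}
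The problem, the algorithm, the comparison with a truncated Luenberger predictor, and the hints of Sections~\ref{sec:model} and~\ref{sec:diff} are due to \cite{pz}. We know of no other proof of their main theorem.

\textit{Online Linear Regression.}
With zero hints the learner is the Vovk--Azoury--Warmuth (VAW) forecaster \cite{vovk,aw}; see also the treatments in \cite{cbl,gaillard,orabona}. Jacobsen and Cutkosky \cite[Thm.~3.1]{jc} proved the hinted bound for scalar outputs, as a case of a dynamic regret theorem for discounted VAW. Telescoping the optimal regularized loss is a classical idea \cite{forster,aw,zv}, and our inequality \eqref{eq:key} follows the pattern of the strong follow-the-regularized-leader (FTRL) lemma \cite[Lemma~5]{mcmahan}. The log-determinant estimate is also standard \cite[Ch.~11]{cbl}. The saving here comes from applying these ideas to the hinted matrix objective as it stands.

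\textit{Adaptive Filters and Complex Modes.}
Ran-Milo, Assos and Hazan \cite{rah} use VAW to handle complex modes, in a model with observed inputs and bounded outputs. Our fitted hint adapts an idea from the denoising literature \cite{jn,hjno}: fit a filter of small norm, then commute it with an unknown good filter. Our good filter is the classical notch filter \cite{nehorai}. We bound its norm by the dilation argument used for Sch\"affer's inequality in \cite{nikolski}.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:problem} sets up the problem and bounds the trajectory. Section~\ref{sec:pols} proves the main theorem. Section~\ref{sec:hints} treats hints, with two proofs placed in the appendix, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The horizon is $T\ge1$. All signals vanish at negative times, $y_0=v_0=0$, and $\|u\|_\infty:=\max_{t\le T}\|u_t\|$. The delay operator is $(\sigma u)_t:=u_{t-1}$. A \textit{filter} is a formal power series $f=\sum_{k\ge0}f_k\sigma^k$, acting by $(fu)_t=\sum_{k=0}^t f_ku_{t-k}$. Composing filters multiplies their series.

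\section{Problem Formulation}\label{sec:problem}

\begin{assumption}[Marginal Stability and Bounded Noise]\label{as:main}
The matrix $A=SJS^{-1}$ has eigenvalues of modulus at most $1$, and its Jordan form $J$ has blocks of size at most $r$. Also $x_0=0$, $\|w_t\|\le C_w$ and $\|v_t\|\le C_v$ for all $t$.
\end{assumption}

Observability is assumed as well in \cite{pz}, but we will not need it. Set $\kappa_A:=\|S\|\|S^{-1}\|$ and $C_y:=\|C\|\kappa_AC_w+C_v$. Split $J=D+N$ into its diagonal and nilpotent parts, so that $DN=ND$, $N^r=0$ and $\|D\|,\|N\|\le1$. Let $R:=\sum_{k\ge0}D^k\sigma^{k+1}$.

\begin{lemma}[Cascade Identity]\label{lem:cascade}
Under Assumption~\ref{as:main},
\begin{equation}\label{eq:cascade}
x=S\sum_{j=1}^{r}R^jN^{j-1}S^{-1}w,
\qquad\text{and}\qquad
\|y\|_\infty\le C_y(1+T)^r .
\end{equation}
\end{lemma}

\begin{proof}
The signal $\xi:=S^{-1}x$ satisfies $\xi_{t+1}=D\xi_t+(S^{-1}w_t+N\xi_t)$, that is, $\xi=RS^{-1}w+RN\xi$. Iterating this equation gives the identity, because $R$ commutes with $N$ and $N^r=0$. Since $\|Ru\|_\infty\le T\|u\|_\infty$ for every $u$, we get $\|x\|_\infty\le\kappa_AC_w\sum_{j=1}^rT^j\le\kappa_AC_w(1+T)^r$. Now use $y=Cx+v$.
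\end{proof}

\noindent\textbf{Protocol and Benchmark.}
In round $t=1,\dots,T$ the learner announces $\hat y_t$ and then sees $y_t$. All our arguments are pathwise, so the disturbances may depend on the predictions. For a gain $L\in\mathbb R^{n\times p}$ put $A_L:=A-LC$. The \textit{Luenberger predictor} runs $\hat x_{t+1}=A_L\hat x_t+Ly_t$ from $\hat x_0=0$ and outputs
\[
\hat y_t^{\mathrm{LB}}(L):=C\hat x_t=\sum_{k\ge0}CA_L^kL\,y_{t-1-k}.
\]
For $\gamma\in(0,1]$, call $A_L$ \textit{$(\kappa,\gamma)$-strongly stable} if $A_L=PQP^{-1}$ with $\|Q\|\le1-\gamma$ and $\|P\|\|P^{-1}\|\le\kappa$. In that case $\|A_L^k\|\le\kappa(1-\gamma)^k$. The class $\mathcal L_{\kappa,\gamma}$ consists of the gains with this property and with $\|L\|\le\kappa$. The \textit{Luenberger regret} is
\[
\Reg_T^{\mathrm{LB}}(L):=\sum_{t=1}^T\|\hat y_t-y_t\|^2-\sum_{t=1}^T\|\hat y_t^{\mathrm{LB}}(L)-y_t\|^2 .
\]

\section{Predictive Online Least Squares: A Direct Analysis}\label{sec:pols}

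We first treat regression with arbitrary features and then specialize to \eqref{eq:lds}.

\subsection{Regression Regret via Completing the Square}

Fix $\lambda>0$. Given features $z_t\in\mathbb R^d$ and targets $y_t\in\mathbb R^p$, define for $M\in\mathbb R^{p\times d}$
\[
F_t(M):=\lambda\|M\|_F^2+\sum_{s=1}^t\|Mz_s-y_s\|^2,
\qquad
G_t:=\lambda I+\sum_{s=1}^tz_sz_s^\tp .
\]
Having received $z_t$ and a hint $\tilde y_t$, predictive online least squares (POLS) outputs
\[
\hat y_t:=\hat M_tz_t,\qquad
\hat M_t:=\argmin_M\bigl\{F_{t-1}(M)+\|Mz_t-\tilde y_t\|^2\bigr\}.
\]
The \textit{hint residual} is $\Delta_t:=y_t-\tilde y_t$, and $\Delta_{\max}:=\max_{1\le t\le T}\|\Delta_t\|$.

\begin{theorem}[Regression Regret {\cite[Thm.~1]{pz}}]\label{thm:pols}
For all features, targets and hints, and every $M$,
\[
\sum_{t=1}^T\|\hat y_t-y_t\|^2\le F_T(M)+\Delta_{\max}^2\,d\log\Bigl(1+\frac{\sum_{t=1}^T\|z_t\|^2}{\lambda d}\Bigr).
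\]
\end{theorem}

\begin{proof}
\textbf{One round.}
Let $M_t$ minimize $F_t$, so that $F_t(M_t+E)=\min F_t+\Tr(EG_tE^\tp)$. The normal equations are $M_tG_t=\sum_{s\le t}y_sz_s^\tp$, and those of $\hat M_t$ are the same with $\tilde y_t$ in place of $y_t$. Hence $\hat M_t-M_t=-\Delta_tz_t^\tp G_t^{-1}$. With $h_t:=z_t^\tp G_t^{-1}z_t$,
\begin{equation}\label{eq:key}
\min F_{t-1}+\|\hat y_t-y_t\|^2\;\le\;F_t(\hat M_t)\;=\;\min F_t+h_t\|\Delta_t\|^2 .
\end{equation}

\textbf{Summing.}
As $\min F_0=0$, the total loss is at most $F_T(M)+\Delta_{\max}^2\sum_th_t$. A $d\times d$ matrix $X$ with positive eigenvalues satisfies $\log\det X\le\Tr X-d$. Apply this to $G_t^{-1}G_{t-1}$, which has trace $d-h_t$, and then to $d\,G_T/\Tr G_T$:
\[
\sum_{t=1}^Th_t\le\sum_{t=1}^T\log\frac{\det G_t}{\det G_{t-1}}=\log\frac{\det G_T}{\lambda^d}\le d\log\frac{\Tr G_T}{\lambda d}.
\]
Finally, $\Tr G_T=\lambda d+\sum_t\|z_t\|^2$.
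\end{proof}

\subsection{From Regression Regret to Luenberger Regret}

FM-POLS with memory $H$ is POLS with $z_t:=[y_{t-1}^\tp,\dots,y_{t-H}^\tp]^\tp$ and $d=pH$. As in \cite{pz}, put
\[
C_{\mathrm{trun}}:=\gamma^{-1}\|C\|\kappa^2C_y,\qquad
C_{\mathrm{pred}}:=\gamma^{-1}\|C\|\kappa(C_w+\kappa C_v)+C_v .
\]

\begin{theorem}[Luenberger Regret of FM-POLS {\cite[Thm.~2]{pz}}]\label{thm:main}
Let Assumption~\ref{as:main} hold and let $H\ge\gamma^{-1}(r+1)\log(1+T)$ be an integer. For all hints, all $\lambda>0$ and all $L\in\mathcal L_{\kappa,\gamma}$, FM-POLS satisfies
\[
\Reg_T^{\mathrm{LB}}(L)\le\frac{\lambda\|C\|^2\kappa^4p}{\gamma}
+\Delta_{\max}^2\,pH\log\Bigl(1+\frac{C_y^2(1+T)^{2r+1}}{\lambda p}\Bigr)
+C_{\mathrm{trun}}^2+2C_{\mathrm{pred}}C_{\mathrm{trun}} .
\]
\end{theorem}

\begin{proof}
\textbf{Expanding the output.}
Rewrite \eqref{eq:lds} as $x_{t+1}=A_Lx_t+Ly_t+(w_t-Lv_t)$ and unroll it. With $\Gamma_k:=CA_L^k$ and $M_L:=[\Gamma_0L,\dots,\Gamma_{H-1}L]$,
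\begin{equation}\label{eq:split}
y_t=M_Lz_t+\underbrace{\sum_{k\ge H}\Gamma_kL\,y_{t-1-k}}_{\tau_t}
+\underbrace{v_t+\sum_{k\ge0}\Gamma_k(w-Lv)_{t-1-k}}_{\varepsilon_t}.
\end{equation}
The first two terms add up to $\hat y_t^{\mathrm{LB}}(L)$, so $\varepsilon_t$ is the error of the Luenberger predictor. We have $\|\Gamma_k\|\le\|C\|\kappa(1-\gamma)^k$ and $(1-\gamma)^H\le(1+T)^{-r-1}$. Summing geometric series and using Lemma~\ref{lem:cascade} gives
\[
\|\varepsilon_t\|\le C_{\mathrm{pred}},\qquad
\|\tau_t\|\le\frac{C_{\mathrm{trun}}}{T},\qquad
\|M_L\|_F^2\le p\sum_{k\ge0}\|\Gamma_kL\|^2\le\frac{\|C\|^2\kappa^4p}{\gamma}.
\]

\textbf{Substituting.}
By \eqref{eq:split} and these bounds,
\[
F_T(M_L)=\lambda\|M_L\|_F^2+\sum_{t=1}^T\|\varepsilon_t+\tau_t\|^2
\le\frac{\lambda\|C\|^2\kappa^4p}{\gamma}+\sum_{t=1}^T\|\varepsilon_t\|^2+2C_{\mathrm{pred}}C_{\mathrm{trun}}+C_{\mathrm{trun}}^2 .
\]
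Lemma~\ref{lem:cascade} also gives $\sum_t\|z_t\|^2\le HC_y^2(1+T)^{2r+1}$. Insert both estimates into Theorem~\ref{thm:pols} with $M=M_L$.
\end{proof}

The logarithm in the theorem is at most $C_y^2/\lambda+(2r+1)\log(1+T)$. Thus, for fixed $\lambda$, $T\ge2$ and $H=\lceil\gamma^{-1}(r+1)\log(1+T)\rceil$,
\begin{equation}\label{eq:polylog}
\Reg_T^{\mathrm{LB}}(L)\le\operatorname{poly}\bigl(\|C\|,p,r,\kappa_A,\kappa,\gamma^{-1},C_w,C_v,\Delta_{\max}\bigr)\cdot\log^2T .
\end{equation}
The regret is therefore polylogarithmic whenever $\Delta_{\max}$ is, and $\mathcal O(\log^2T)$ when $\Delta_{\max}$ is bounded. This completes the proof of every assertion of \cite[Thm.~2]{pz}.

\begin{remark}[Comparison with Earlier Proofs]
Inequality \eqref{eq:key} replaces five steps of \cite[App.~B.1]{pz}: splitting each loss into a linear part and a regularizer increment, identifying POLS with FTRL, invoking the regret theorem of \cite{occ}, reassembling the squared losses, and passing from scalars to matrices. Quoting \cite[Thm.~3.1]{jc} instead would import a more general theorem, and applying it as stated to each coordinate can lose a factor of $p$. The proof of \eqref{eq:key} also needs no rank-one inverse update and no formula for $\min F_t$. On the system side, our estimates are those of \cite[Lemmas~2 and~3]{pz}, read off together from \eqref{eq:split}.
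\end{remark}

\section{Analysis of Predictive Hints}\label{sec:hints}

We now bound $\Delta_{\max}$ independently of $T$ for three kinds of hints. By \eqref{eq:polylog}, each gives $\mathcal O(\log^2T)$ regret.

\subsection{Model-Based Hints via the Output Expansion}\label{sec:model}

For the hint $\tilde y_t=\hat y_t^{\mathrm{LB}}(\tilde L)$, the residual is the term $\varepsilon_t$ of \eqref{eq:split} with $L=\tilde L$. The same geometric series gives the following bound.

\begin{corollary}[Known Systems]
Let Assumption~\ref{as:main} hold and let $A_{\tilde L}$ be $(\tilde\kappa,\tilde\gamma)$-strongly stable. Then this hint satisfies
$\Delta_{\max}\le\tilde\gamma^{-1}\|C\|\tilde\kappa(C_w+\|\tilde L\|C_v)+C_v$.
\end{corollary}

This is \cite[Cor.~1]{pz}, where the normalization $\|\tilde L\|\le\tilde\kappa$ is implicit.

\subsection{Model-Free Hints via the Cascade Identity}\label{sec:diff}

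For a scalar filter put $\|f\|_1:=\sum_k|f_k|$. Scalar filters commute, and the triangle inequality gives $\|fu\|_\infty\le\|f\|_1\|u\|_\infty$ and $\|fg\|_1\le\|f\|_1\|g\|_1$. A real scalar filter $q$ with $q_0=1$ defines the hint $\tilde y=(1-q)y$. It uses only past outputs and has residual $qy$.

\begin{theorem}[Bounded Residual under Differencing]\label{thm:diff}
Let Assumption~\ref{as:main} hold and let $A$ have real spectrum. The hint defined by $q=(1-\sigma^2)^r$ satisfies
\[
\Delta_{\max}\le2^rC_v+2\cdot4^r\sqrt n\,\kappa_A\|C\|C_w .
\]
When $r=1$ the hint is $\tilde y_t=y_{t-2}$, and $\Delta_{\max}\le2C_v+(1+\kappa_A+2\sqrt n\,\kappa_A)\|C\|C_w$.
\end{theorem}

These bounds imply \cite[Thms.~3 and~4]{pz}, which have $2n$ in place of $2\sqrt n$, and $8^r+r(2e^2)^rn$ in place of $2\cdot4^r\sqrt n$. The argument there expands functions of a Jordan block by Taylor's formula and balances derivative estimates near $\pm1$. We only need to read \eqref{eq:cascade} one coordinate at a time. Let $\mu_i$ and $R_i=\sigma/(1-\mu_i\sigma)$ be the $i$-th diagonal entries of $D$ and $R$. Let $b_i\le r$ be the size of the Jordan block containing coordinate $i$. The next lemma is proved in Appendix~\ref{app:filter}.

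\begin{lemma}[Filtered Cascade]\label{lem:filter}
Under Assumption~\ref{as:main}, every scalar filter $q$ satisfies
\[
\|qy\|_\infty\le\|q\|_1C_v+\sqrt n\,\kappa_A\|C\|C_w\,\max_i\sum_{j=1}^{b_i}\|qR_i^j\|_1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Multiplying out gives
\begin{equation}\label{eq:stage}
(1-\sigma^2)R_i=\sigma+\mu_i\sigma^2-(1-\mu_i^2)\sum_{k\ge0}\mu_i^k\sigma^{k+3}.
\end{equation}
The last term vanishes if $\mu_i=\pm1$, and otherwise has norm $1+|\mu_i|\le2$. So $\|(1-\sigma^2)R_i\|_1\le4$, and for $j\le r$,
\[
\|qR_i^j\|_1\le\|1-\sigma^2\|_1^{r-j}\,\|(1-\sigma^2)R_i\|_1^{j}\le2^{r+j}.
\]
Since $\sum_{j=1}^r2^{r+j}\le2\cdot4^r$, Lemma~\ref{lem:filter} gives the first bound.

For $r=1$ we have $x=SRS^{-1}w$. The first two terms of \eqref{eq:stage} then contribute exactly $Cw_{t-1}+CAw_{t-2}$ to $\Delta_t$, of norm at most $(1+\kappa_A)\|C\|C_w$. The last term contributes at most $2\|S^{-1}\|C_w$ to each coordinate of $qS^{-1}x$, hence at most $2\sqrt n\,\kappa_A\|C\|C_w$ to $\|\Delta_t\|$. The remaining part of $\Delta_t$ is $v_t-v_{t-2}$.
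\end{proof}

\subsection{Fitted Hints for Complex Marginal Eigenvalues}

No fixed nonzero polynomial vanishes on the whole unit circle, which is the obstacle identified in \cite{pz}. We therefore let the filter depend on the data. Among real scalar filters with $f_0=1$, choose
\begin{equation}\label{eq:fit}
f^{(t)}\in\argmin_f\ \max\Bigl\{\|f\|_1,\ \max_{s<t}\|(fy)_s\|\Bigr\},
\qquad
\tilde y_t:=-\sum_{k\ge1}f^{(t)}_ky_{t-k}.
\end{equation}
Coefficients of order $t$ or more can be set to zero without increasing the objective. So \eqref{eq:fit} is a coercive convex program in $t-1$ variables, whose only data are $y_1,\dots,y_{t-1}$.

\begin{theorem}[Bounded Residual for Arbitrary Spectrum]\label{thm:complex}
Under Assumption~\ref{as:main}, the hint \eqref{eq:fit} satisfies
\[
\Delta_{\max}\le2e(n+1)B^2,\qquad
B:=\max\bigl\{1,\ C_v+2\sqrt n\,(n+1)^r\kappa_A\|C\|C_w\bigr\}.
\]
\end{theorem}

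Appendix~\ref{app:complex} contains the proof. Combined with Theorem~\ref{thm:main}, this gives $\mathcal O(\log^2T)$ regret for every unknown marginally stable system. The hint needs no system parameters. As in \cite{pz}, the choice of $H$ uses $\gamma$ and an upper bound on $r$.

\section{Conclusion}\label{sec:conclusion}

The regret theorem of Pai and Zheng follows from three elementary formulas: the cascade identity \eqref{eq:cascade}, the completed square \eqref{eq:key}, and the output expansion \eqref{eq:split}. The first of these also controls model-free hints, for both real and complex spectra. The fitted hint solves a convex program that grows with $t$, and it would be useful to have a recursive hint with the same guarantee.

\appendix

\section{Deferred Proofs for Section~\ref{sec:hints}}

\subsection{Proof of Lemma~\ref{lem:filter} (Filtered Cascade)}\label{app:filter}

\begin{proof}
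By \eqref{eq:cascade}, coordinate $i$ of $qS^{-1}x$ is $\sum_{j=1}^rqR_i^j\,[N^{j-1}S^{-1}w]_i$. The bracketed signal is bounded by $\|S^{-1}\|C_w$ and vanishes when $j>b_i$. This coordinate is therefore bounded by $\|S^{-1}\|C_w\sum_{j\le b_i}\|qR_i^j\|_1$. The Euclidean norm is at most $\sqrt n$ times the largest modulus of a coordinate, and $qy=CS(qS^{-1}x)+qv$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complex} (Bounded Residual for Arbitrary Spectrum)}\label{app:complex}

\begin{proof}
\textbf{Comparing with any filter.}
Let $q$ be a real scalar filter with $q_0=1$, $\|q\|_1\le\beta$ and $\|qy\|_\infty\le\beta$. Fix $t\le T$, and put $f:=f^{(t)}$ and $u:=fy$, so that $\Delta_t=u_t$. Optimality in \eqref{eq:fit} gives $\|f\|_1\le\beta$ and $\|u_s\|\le\beta$ for $s<t$. Since $qu=f(qy)$,
\[
\|u_t\|=\Bigl\|\bigl(f(qy)\bigr)_t-\sum_{k\ge1}q_ku_{t-k}\Bigr\|\le2\beta^2 .
\]
It remains to exhibit such a $q$ with $\beta=\sqrt{e(n+1)}\,B$.

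\textbf{A filter of small norm.}
Put $\theta:=n/(n+1)$ and
\[
q:=\frac{\det(I-A\sigma)}{\det(I-\theta A\sigma)}=\prod_{i=1}^n\frac{1-\mu_i\sigma}{1-\theta\mu_i\sigma}.
\]
This filter is real and has $q_0=1$. Let $g$ be the product of any subset of the $n$ factors. As a function of a complex variable $\zeta$ in place of $\sigma$, it is analytic for $|\zeta|<1/\theta$. The identity
\[
|1-\theta a|^2-\theta|1-a|^2=(1-\theta)(1-\theta|a|^2),
\]
applied with $a=\mu_i\zeta$, shows that each factor has squared modulus at most $1/\theta$ on the circle $|\zeta|=\theta^{-1/2}$. Parseval's identity on this circle gives $\sum_k|g_k|^2\theta^{-k}\le\theta^{-n}\le e$. By Cauchy--Schwarz,
\[
\|g\|_1\le\Bigl(e\sum_{k\ge0}\theta^k\Bigr)^{1/2}=\sqrt{e(n+1)} .
\]
In particular, $\|q\|_1\le\beta$.

\textbf{Its residual.}
The eigenvalue $\mu_i$ occurs at least $b_i$ times in the product. For $j\le b_i$ we can therefore write $qR_i^j=\sigma^j(1-\theta\mu_i\sigma)^{-j}g$ with $g$ as above. Since $\|(1-\theta\mu_i\sigma)^{-1}\|_1\le n+1$,
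\[
\sum_{j=1}^{b_i}\|qR_i^j\|_1\le\sqrt{e(n+1)}\sum_{j=1}^r(n+1)^j\le2\sqrt{e(n+1)}\,(n+1)^r .
\]
Lemma~\ref{lem:filter} now gives $\|qy\|_\infty\le\beta$.
\end{proof}

\end{document}
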